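# Exact Despite the Weights: Self-Attention With Virtual Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

A model expresses a task uniformly if one choice of weights solves it on graphs of all sizes. Rosenbluth et al. (2024) compared self-attention with virtual nodes in this sense. Such constructions usually need exact weights, which noisy training does not supply. We ask what remains when the correct weights must form a set of positive measure.

On bounded-degree graphs, neither mechanism alone then adds anything to plain message passing. All three models decide exactly the queries that count up to a constant, and none decides majority.

Our main result is that the two mechanisms together compute exactly with arbitrarily inexact weights. Take any Boolean combination of integer polynomial inequalities between counts of modally definable vertices, and any $\Lambda>1$. Some GPS graph transformer with two virtual nodes decides it on all graphs, even when every weight is multiplied by its own factor from $[1/\Lambda,\Lambda]$. For inequalities between label counts, only the signs of the weights matter on large graphs. On bounded-degree graphs, this recovers every query that message passing with a virtual node decides with exact rational weights.

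## 1 Introduction

Virtual nodes (VNs) and self-attention are the two standard ways to give a message-passing GNN (MPGNN) global information. Rosenbluth et al. (2024) proved that MPGNN+VNs and the graph transformer GPS (Rampášek et al., 2022) are incomparable in uniform expressivity. Their motivation was size generalization. They also pointed out that training need not find a network just because it exists.

Majority illustrates the difficulty. To decide whether a graph has more red than blue vertices, a network can test $w_1\cdot\#\text{red}-w_2\cdot\#\text{blue}>0$. This is correct for all sizes only if $w_1=w_2$ exactly. We call a query *robustly decidable* if, in some architecture, the weights that are correct on all graphs have positive measure. There are two reasons to study this notion.

1. A training procedure whose output has a density, such as gradient descent with Gaussian noise, almost surely misses any given null set.
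2. Robustness separates what a mechanism can do from what can be done through coincidences between its weights.

We first show that on bounded-degree graphs, MPGNNs, MPGNN+VNs and GPS robustly decide the same queries, namely those that count only up to a constant (Theorem 4.2).

We then show that combining the mechanisms removes this barrier (Theorem 4.8). GPS with virtual nodes can evaluate arbitrary polynomial inequalities between unbounded counts without error. It can do so even if every weight is wrong by a factor of a million.

The construction stores numbers in the *same coordinate of different vertices*. All vertices share the weights, so weight errors multiply these numbers by a common factor and leave their ratios intact. Attention moves and averages the numbers, and softmax compares them exactly. A virtual node supplies the unbounded scores that make attention selective.

Our networks are sparse, in that zero weights stay zero, and their arithmetic is over the reals. We do not prove that gradient descent finds them.

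Section 2 fixes the models. Section 3 treats exact weights and Section 4 inexact ones. Proofs are in the appendix.

### 1.1 Related Work

Barceló et al. (2020) translated graded modal logic into MPGNNs. The easy direction of Theorem 4.2 is their construction with slack added. Benedikt et al. (2024) related real-valued GNNs to logics with Presburger quantifiers.

Counting up to a constant is known to be the limit under other restrictions. Funk and Kojelis (2026) obtain it for first-order properties of GNNs with readout on bounded-degree graphs. Ahvonen et al. (2025) obtain it for both GPS and GNNs with readout under floating-point arithmetic. Similarly, noise on the states reduces recurrent networks to finite automata (Maass and Orponen, 1998). Theorem 4.8 shows that errors in shared weights need not have this effect.

The closest positive results are those of Sälzer et al. (2025) for transformers and Sälzer, Bergsträßer and Lin (2026) for message passing. They express polynomial counting properties with exact weights. Multiplying by a count through masking and averaging is an idea we take from them. Adding monomials held in separate coordinates requires exact coefficients, and this is the step we replace.

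Sharpening softmax by size-dependent scaling appears in Chiang and Cholak (2022) and Yang et al. (2024). Our two-number arithmetic resembles the approximate width-two branching programs of Bringmann et al. (2018). Gaier and Ha (2019) search empirically for networks that are insensitive to one shared weight value.

## 2 Preliminaries

Graphs are finite, simple, undirected and non-empty. Vertices carry one-hot labels from a fixed finite set. We write $V$ for the vertex set, $n=|V|$, and $\Gamma(v)$ for the neighborhood of $v$. The class of graphs of degree at most $\Delta$ is $\mathcal G_\Delta$.

**Message Passing.** We use the models of Rosenbluth et al. (2024), without normalization or positional encodings. MLPs are ReLU-activated, with at least one hidden layer and an affine output. An aggregation AGG is sum, mean or max, and is $0$ on the empty multiset. For an MLP $U$, let
$$\mathrm{MSG}(X)_v=U\big(X_v,\mathrm{AGG}\{\!\{X_u:u\in\Gamma(v)\}\!\}\big).$$
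An *MPGNN layer* maps $X$ to $X+\mathrm{MSG}(X)$. A *readout* applies an MLP to an aggregate of all rows. An *MPGNN+VN layer* is an MPGNN layer after which a readout is added to every row.

**GPS.** A head computes $\mathrm{softmax}\big(XW_Q(XW_K)^\top/\sqrt{d_h}\big)XW_V$. The module SA concatenates its heads and multiplies by $W_O$. A *GPS layer* computes
$$Y=3X+\mathrm{SA}(X)+\mathrm{MSG}(X)$$
and returns $Y+\mathrm{FF}(Y)$ for an MLP FF. The factor $3$ collects the skip connections.

A network consists of an initial MLP, layers of one kind, and a scalar readout. It *decides* a Boolean graph query $Q$ if its output is positive exactly when $Q(G)=1$.

**GPS+VN.** The graph $G^+$ is $G$ with two virtual nodes, each with a label of its own:

- the *hub* $z$, adjacent to all of $V$, following Gilmer et al. (2017);
- the *register* $z'$, an isolated vertex, like the register tokens of Darcet et al. (2024).

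A GPS+VN is a GPS network run on $G^+$. The symbols $V$ and $n$ always refer to $G$.

**Counting Queries.** Formulas of graded modal logic are built from labels using $\neg$, $\wedge$ and $\Diamond^{\ge k}\varphi$, which says that at least $k$ neighbors satisfy $\varphi$. A formula is *ungraded* if only $k=1$ occurs. Let $\#\varphi$ be the number of vertices of $G$ that satisfy $\varphi$.

- A *threshold query* is a Boolean combination of conditions $\#\varphi\ge k$.
- A *polynomial counting query* is a Boolean combination of conditions $\Pi(\#\varphi_1,\dots,\#\varphi_m)>0$, where $\Pi$ is an integer polynomial.

Majority is a polynomial counting query. It is not a threshold query, even on edgeless graphs.

**Types.** The depth-$0$ type of a vertex is its label. Its depth-$(L+1)$ type consists of its depth-$L$ type and the multiset of depth-$L$ types of its neighbors. The *type vector* $x$ of a graph lists the number $x_\tau$ of vertices of each depth-$L$ type $\tau$.

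On $\mathcal G_\Delta$ there are finitely many depth-$L$ types. Each is defined by a formula, and each formula is equivalent to a disjunction of types of some depth. So a query on $\mathcal G_\Delta$ is a threshold query exactly if, for some $L$ and $K$, it is determined by the numbers $\min(x_\tau,K)$.

## 3 Expressivity With Exact Weights

The following baseline adapts the arguments of Sälzer et al. (2025).

**Proposition 3.1.** *On $\mathcal G_\Delta$, MPGNN+VNs with rational weights decide exactly the polynomial counting queries.*

## 4 Robust Expressivity of GPS and MPGNN+VNs

**Robustness.** An *architecture* fixes the layers, dimensions and aggregations, and may pin some weights to zero. Biases count as weights. The remaining $p$ weights vary independently. The architecture *robustly decides* $Q$ on a class of graphs if the set of $\theta\in\mathbb R^p$ that decide $Q$ on the whole class has positive Lebesgue measure.

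A *$\Lambda$-perturbation* of a weight vector multiplies each entry by its own factor from $[1/\Lambda,\Lambda]$. If all $\Lambda$-perturbations of a network decide $Q$ for some $\Lambda>1$, then $Q$ is robustly decidable.

**Prelude.** Our negative results cover two settings:

- **(i)** MPGNN+VNs, run on $G$ or on $G^+$;
- **(ii)** GPS, run on $G$ or on $G$ with the register but without the hub.

They therefore apply as soon as either attention or the hub is removed from GPS+VN.

### 4.1 GPS And MPGNN+VNs Count Only Up To A Constant

In both settings, random weights rarely produce the cancellation needed to detect a small relative change in the counts.

**Lemma 4.1.** *Suppose an architecture with at most $L\ge1$ layers robustly decides $Q$ on $\mathcal G_\Delta$ in setting (i) or (ii). Then there is $\rho>0$ such that $Q(G)=Q(G')$ whenever the depth-$L$ type vectors of $G,G'\in\mathcal G_\Delta$ satisfy $|x'_\tau-x_\tau|\le\rho x_\tau$ for all $\tau$.*

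Chaining such changes gives a characterization.

**Theorem 4.2.** *For a query $Q$ on $\mathcal G_\Delta$, the following are equivalent.*

1. *$Q$ is a threshold query.*
2. *An MPGNN architecture robustly decides $Q$.*
3. *An MPGNN+VN architecture robustly decides $Q$ in setting (i).*
4. *A GPS architecture robustly decides $Q$ in setting (ii).*

### 4.2 GPS+VNs Count Exactly With Inexact Weights

We describe networks as *programs*. A program starts with the label indicators on $G^+$ and creates further non-negative features by three instructions:

- **(R)** $f(v)=\mathrm{ReLU}\big(w_0+\sum_j w_jf_j(v)\big)$;
- **(S)** $f(v)=\sum_{u\in\Gamma(v)}g(u)$;
- **(A)** $f(v)=\sum_u e^{s(v,u)}g(u)\big/\sum_u e^{s(v,u)}$, with scores $s(v,u)=\sum_jw_j\,q_j(v)\,k_j(u)$.

Here $f_j,g,q_j,k_j$ are earlier features. The coefficients belong to $\{0,\pm1,\pm t,M\}$, for two parameters $t,M\ge1$. Put $N=Mn$.

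A *$D$-distortion* multiplies every coefficient, initial feature and instruction result by its own factor from $[1/D,D]$. These factors do not depend on the vertex or the graph.

All statements about features are meant in the following sense. For every $D$ and every sufficiently large $t$, there is $N_0$ such that the statement holds under all $D$-distortions whenever $N\ge N_0$. Constants in $O$, $\Omega$ and $\Theta$ may depend on $D$ and $t$. Programs and exponents of $N$ never do.

The sets, vectors and ratios below are functions of $G$ alone.

- A vertex set $S$ of $G^+$ is *selectable* if, for every $c$, some feature is $0$ outside $S$ and at least $N^c$ on $S$. We call such a feature a *flag* and write $H_S$. A condition on $G$ is identified with the set of all vertices when it holds, and with the empty set otherwise.
- A non-negative vector $x$ on $G^+$ is *exact* if, for every $c$, some feature $f$ satisfies $|f(v)-\alpha x(v)|\le N^{-c}$ for all $v$. The factor $\alpha=\Theta(1)$ may depend on the distortion, but not on $v$.
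- A ratio $r$ is *exact* if $r=x(z)/x(z')$ for an exact vector $x$, with both entries between $(n+1)^{-c}$ and $(n+1)^c$ for some $c$.

First, the hub turns a constant gap into an arbitrarily large one.

**Lemma 4.3.** *Suppose a form $\sum_jw_jf_j$, with distorted coefficients, is at least $\Omega(1)$ on $S$ and at most $-\Omega(1)$ outside $S$. Then $S$ is selectable. Label classes are selectable. Selectable sets are closed under Boolean operations and under $S\mapsto\{v:\Gamma(v)\cap S\ne\emptyset\}$.*

Next, attention routes and averages numbers without disturbing their ratios.

**Lemma 4.4.** *Indicator vectors of selectable sets are exact. Let $x$ be exact, let $T_1,\dots,T_k$ be disjoint selectable sets, and let $S_1,\dots,S_k$ be non-empty selectable sets. Then the vector that equals $\mathrm{mean}_{u\in S_j}x(u)$ on each $T_j$, and $0$ elsewhere, is exact.*

Call $|C|$ a *size* if $C\subseteq V\cup\{z\}$ is selectable and non-empty. A *monomial* is a product of integer powers of sizes.

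**Lemma 4.5.** *The ratio $1$ is exact. If $r$ is exact and $m$ is a monomial, then $1/r$, $mr$ and $r+m$ are exact.*

These operations do not include subtraction. A reciprocal provides it to first order, which suffices to compare integers.

**Lemma 4.6.** *Let $r$ be an exact ratio with integer values, and let $P$ be a polynomial in sizes with non-negative integer coefficients. Then the condition $r\le P$ is selectable.*

Under large distortions, a threshold neuron cannot even tell two neighbors from three. We use the global arithmetic to restore this ability.

**Lemma 4.7.** *If $B\subseteq V$ is selectable, then so is $\{v\in V:|\Gamma(v)\cap B|\ge k\}$, for every $k\ge1$.*

Together these lemmas give the main result.

**Theorem 4.8.** *For every polynomial counting query $Q$ there is a GPS+VN architecture, with sum aggregation and one head per layer, with the following properties.*

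1. *For every $\Lambda>1$ there is a weight vector such that each of its $\Lambda$-perturbations $\theta$ outputs exactly $\gamma(\theta)\,Q(G)$ on every graph $G$, where $\gamma(\theta)>0$.*
2. *If $Q$ uses only ungraded formulas, there is a sign pattern such that every weight vector with that pattern decides $Q$ on all but finitely many graphs.*

The theorem assumes no degree bound, and the architecture does not depend on $\Lambda$. With Proposition 3.1 it yields the following.

**Corollary 4.9.** *On $\mathcal G_\Delta$, GPS+VNs robustly decide every query that an MPGNN+VN decides with rational weights.*

Rationality cannot be dropped. There are countably many architectures, and each robustly decides only countably many queries. Real weights decide the uncountably many queries $\#\text{red}>\xi\cdot\#\text{blue}$.

### 4.3 Only The Combination Generalizes From Sampled Weights

Sample each weight independently: zero with probability $1/2$, and standard Gaussian otherwise.

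**Corollary 4.10.** *Let $Q$ be a polynomial counting query whose restriction to some $\mathcal G_\Delta$ is not a threshold query, for example majority.*

1. *A sampled MPGNN+VN or GPS network of any dimensions decides $Q$ on all graphs with probability $0$.*
2. *Condition a sampled GPS+VN of suitable fixed dimensions on being correct on all graphs with at most $n$ vertices. The probability that it is correct on all graphs tends to $1$ as $n\to\infty$.*

## 5 Conclusion

With inexact weights and bounded degree, virtual nodes alone and self-attention alone classify graphs no better than plain message passing. Together they recover the full power of rational MPGNN+VNs, and they tolerate any prescribed relative error in the weights. Attention contributes exact comparisons between vertices, and the virtual node contributes the scale needed to use them.

Two questions remain. One is the precise robust power of GPS+VNs, especially at unbounded degree. The other is whether a practical training method can find the sparsity patterns used here.

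## A Exact Weights, Proof

**Proof of Proposition 3.1.** Consider a rational network with $L$ layers. Within one graph, each value at a vertex depends only on its depth-$L$ type.

We claim that the type vectors split into finitely many pieces, defined by integer polynomial inequalities, on each of which every computed value is a rational function of $x$ over $\mathbb Q$. Start by splitting according to which types occur. Affine maps, sums and means preserve the property. ReLU and max refine the pieces by sign conditions. The sign of the output is therefore a polynomial counting query.

Conversely, compute the $0/1$ indicator $b$ of each formula $\varphi$, as at the start of the proof of Theorem 4.2 below. If all vertices hold $a\in[0,1]$, then the mean of $\mathrm{ReLU}(a+b-1)$ is $a\cdot\#\varphi/n$. A sum readout multiplies a common value by $n$. This produces every monomial in the counts. An MLP then evaluates the integer inequalities and their Boolean combination. ∎

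## B Limits Of Each Mechanism, Proofs

**Proof of Lemma 4.1.** Suppose otherwise. Then there are $G_i,G_i'\in\mathcal G_\Delta$ with $Q(G_i)\ne Q(G_i')$ whose type counts agree up to factors $1+o(1)$. Choose $b$ so that the correct weights have positive measure in $[-b,b]^p$, and draw $\theta$ uniformly from this cube.

For sequences of random variables, we use two relations:

- $A\lesssim B$ means that for every $\delta>0$ there is $\kappa$ with $\Pr[A_i>\kappa B_i]\le\delta$ for all $i$.
- $a'\approx a$ means that $\Pr[|a_i'-a_i|>\varepsilon|a_i|]\to0$ for every $\varepsilon>0$.

We show that the outputs on $G_i'$ and $G_i$ are related by $\approx$. They then have the same sign with probability tending to $1$, and hence for some correct $\theta$. This is a contradiction. Each virtual node is treated as a type of its own.

*Step 1: affine maps rarely cancel.* Let $y=a_0+\sum_{j=1}^mw_ja_j$, where the $w_j$ are distinct free weights on which $a_0,\dots,a_m$ do not depend. Every affine step of the network has this form, with $a_0$ the skip term if there is one. We claim that
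$$|a_0|+\sum_j|w_ja_j|\lesssim|y|.\tag{1}$$

The case $m=0$ is trivial. Otherwise condition on all other weights, and let $A=\max_{j\ge1}|a_j|$. If $|a_0|\ge2mbA$, the left side is at most $3|y|$. If not, it is at most $3mbA$, so it exceeds $\kappa|y|$ only when $|y|<3mbA/\kappa$. This confines a weight $w_j$ with $|a_j|=A$ to an interval of length $6mb/\kappa$. That event has probability at most $3m/\kappa$, which proves (1).

*Step 2: aggregations rarely cancel.* Call a feature $f$ on $G_i$ *balanced* if
$$\sum_{u\in S}|f(u)|\lesssim\Big|\sum_{u\in S}f(u)\Big|$$
for every sequence of vertex sets $S$ chosen independently of $\theta$. Non-negative features, including hidden neurons, are balanced. Applying (1) to sums over $S$ shows that an affine step with balanced arguments is balanced. So in setting (i), all coordinates of the vertex states are balanced.

In setting (ii) we must also treat heads. Degrees and weights are bounded there, and attention takes convex combinations. Hence all vertex features and scores are bounded by a constant.

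Let $f$ be a value coordinate of a head, balanced by induction. Let $o$ be the corresponding output and $\mu=\mathrm{mean}_u|f(u)|$. Bounded scores give $|o(v)|=O(\mu)$. We show that for non-empty $S$,
$$\mu\lesssim|\mathrm{mean}_{v\in S}\,o(v)|,\tag{2}$$
which implies that $o$ is balanced.

Condition on everything except the free entries $w$ of this head's $W_Q$, and assume $\mu>0$. Grouping vertices by type gives
$$\Phi(w):=\frac{\mathrm{mean}_{v\in S}\,o(v)}{\mu}=\sum_\sigma\pi_\sigma\frac{\sum_\tau\beta_\tau e^{\ell_{\sigma\tau}(w)}}{\sum_\tau p_\tau e^{\ell_{\sigma\tau}(w)}}.$$
Here $(\pi_\sigma)$ and $(p_\tau)$ are probability vectors, $\sum_\tau|\beta_\tau|=1$, and the $\ell_{\sigma\tau}$ are linear forms with bounded coefficients. Since $f$ is balanced, $|\Phi(0)|=|\sum_\tau\beta_\tau|\ge1/\kappa$ with probability close to $1$ for large $\kappa$.

For fixed $\kappa$, these conditions define a compact family of real-analytic functions, none identically zero. On this family, $\Pr_w[|\Phi|\le\varepsilon]\to0$ uniformly as $\varepsilon\to0$. Otherwise a subsequence would converge uniformly on the cube to a member that vanishes on a set of positive measure, and hence identically. This proves (2).

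*Step 3: propagation.* We show by induction over the computation that values at vertices of equal type in $G_i'$ and $G_i$ are related by $\approx$.

- Affine steps preserve $\approx$ by (1).
- ReLU preserves relative errors smaller than $1$. So does max, since it ranges over the same types in both graphs.
- A sum has the form $\sum_\tau m_\tau f(\tau)$. For the neighborhood of an ordinary vertex, $\tau$ ranges over depth-$(L-1)$ types and the multiplicities agree exactly. For the hub or a readout, they agree up to factors $1+o(1)$. For each $\varepsilon>0$, the error is therefore at most $\varepsilon\sum_\tau m_\tau|f(\tau)|$ with probability tending to $1$. Balance gives $\approx$. Means follow in the same way.
- In a head, queries and keys are bounded, so the differences between corresponding scores tend to $0$ in probability. The attention weight of each type changes by a factor tending to $1$. The error is therefore at most $\varepsilon\mu$ with probability tending to $1$. Now (2) with $S=\{v\}$ gives $\approx$. ∎

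**Proof of Theorem 4.2.** *(1)⇒(2).* Represent false by exactly $0$ and true by a value in $[1-\eta,1+\eta]$. Negation is $\mathrm{ReLU}(1-2f)$. If $s$ is a sum of such values, then "at least $k$ are true" is
$$\mathrm{ReLU}\big(1-\mathrm{ReLU}(4k-1-4s)\big).$$
For small $\eta$, the inner argument is negative if at least $k$ values are true, and exceeds $2$ otherwise. This remains so under $\Lambda$-perturbations with $\Lambda$ close to $1$, however many summands there are. The result is again $0$ or in $[1-\eta,1+\eta]$.

These gadgets implement conjunction, $\Diamond^{\ge k}$ and, in the final readout, $\#\varphi\ge k$. Use a fresh coordinate for each subformula and pin all unused weights.

*(2)⇒(3),(4).* Pin the additional modules to zero. For GPS, rescale the weights to compensate for the factor $3$.

*(3),(4)⇒(1).* Take $L$ and $\rho$ as in Lemma 4.1, and suppose $Q$ is not a threshold query. For every $i$ there are $G_i,G_i'$ with different answers whose type vectors $x^i,y^i$ agree after truncation at $i$.

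Pass to a subsequence in which each type is one of the following:

- *rare*: $x^i_\tau=y^i_\tau$ is constant;
- *frequent*: both $x^i_\tau$ and $y^i_\tau$ tend to infinity.

By Lemma 4.1, some type is frequent. For suitable $i<i'$, the vector $g=x^{i'}-x^i$ is zero on rare types and positive on frequent ones.

We claim that a multiple of $g$ is the type vector of a graph $F\in\mathcal G_\Delta$. For depth-$(L-1)$ types $a,b$, the number of ordered adjacent pairs with types $(a,b)$ is a linear function $e_{ab}$ of the type vector. Every graph satisfies $e_{ab}=e_{ba}$, so $g$ does too.

Take $2g_\tau$ points of each type $\tau$. Give each point the half-edges that its type prescribes, marked with its own and its neighbor's depth-$(L-1)$ type. The half-edges marked $(a,b)$ can be paired with those marked $(b,a)$. The factor $2$ handles the case $a=b$.

Number the resulting edges $1,\dots,E$ and orient them arbitrarily. Replace each point $u$ by copies $(u,h)$ with $h\in\mathbb Z_{2E+1}$. Replace edge number $e$, from $u$ to $v$, by the edges joining $(u,h)$ to $(v,h+e)$. The resulting graph $F$ is simple. By induction on depth, every vertex has its prescribed type. This proves the claim.

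Fix a large $i$. Adding a disjoint copy of $F$ to $G_i\sqcup jF$ changes each count by a fraction at most $\rho$, for every $j\ge0$. Hence $Q(G_i\sqcup jF)=Q(G_i)$ for all $j$, and likewise for $G_i'$. For large $j$, Lemma 4.1 also applies to the pair $G_i\sqcup jF$ and $G_i'\sqcup jF$. Thus $Q(G_i)=Q(G_i')$, a contradiction. ∎

## C Exact Counting With Inexact Weights, Proofs

By induction over a program, each of its features is at most $N^c$ for some $c$, on every graph. A new flag can therefore be chosen to dominate any given products of earlier features. The constant feature $1$ is available through (R).

**Proof of Lemma 4.3.** Start from the constant $1$. Repeat the following $c+2$ times: apply (S) twice and multiply by $M$. Call the result $h$. Every vertex other than $z'$ starts at least $n$ walks of length two, and none of them ends at $z'$. So $h(z')=0$ and $h\ge N^{c+1}$ elsewhere.

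Apply (A) with value $h$ and scores $\lambda(v)h(u)$, where $\lambda$ is the given form.

- If $v\in S$, then $z'$ has the smallest score and receives at most half of the weight. The result is $\Omega(N^{c+1})$.
- If $v\notin S$, then $z'$ has score $0$ and all other scores are at most $-\Omega(N)$. The result is at most $N^{O(1)}e^{-\Omega(N)}=o(1)$.

Subtracting $1$ inside a ReLU gives a flag for $S$.

For a label class, use its indicator minus all other label indicators as the form. For the complement of $S$, use $1-H_S$. For a union, add flags. For the vertices with a neighbor in $S$, apply (S) to $H_S$. Constant factors are absorbed by starting from a larger exponent. ∎

**Proof of Lemma 4.4.** Write $\bar S$ for the complement of $S$ in $G^+$. The feature
$$I_S=\mathrm{ReLU}(1-H_{\bar S})$$
equals $\alpha\mathbf 1_S$ for a single $\alpha\in[D^{-2},D^2]$. So indicator vectors are exact.

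Let $f$ approximate $\alpha x$ with error $N^{-c-1}$. Apply (A) with value $f$ and scores
$$s(v,u)=-\sum_j I_{T_j}(v)\,H_{\bar S_j}(u).$$
For $v\in T_j$, the scores are exactly $0$ on $S_j$, whatever the distortion. Elsewhere they are at most $-\Omega(N)$. Up to an error $N^{O(1)}e^{-\Omega(N)}$, the result is the mean of $f$ over $S_j$ times a distortion factor common to all vertices.

Finally, subtract a dominating flag for the complement of $\bigcup_jT_j$ inside a ReLU. This sets the value to $0$ there, and multiplies all other values by one more common factor. The total error is $O(N^{-c-1})\le N^{-c}$. ∎

**Proof of Lemma 4.5.** The constant vector gives the ratio $1$. Each step below is one application of Lemma 4.4. Write $(a,b,d)$ for the vector with value $a$ at $z$, $b$ at $z'$, and $d$ on $V$. Let $r=a/b$.

*Reciprocal.* Let $z$ and $z'$ read each other.

*Increment.* Let $z$ read $z'$, and let the vertices of $V$ average over $\{z,z'\}$. This gives $(b,0,\frac{a+b}2)$. Next let $z$ average over $V$, and let $z'$ average over $\{z,z'\}$. This gives $(\frac{a+b}2,\frac b2,0)$, whose ratio is $r+1$.

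*Scaling.* Let the vertices of $C$ read $z$, while $z'$ reads itself. Next let $z$ average over $V\cup\{z\}$, while $z'$ again reads itself. The ratio becomes $r|C|/(n+1)$.

For $C=\{z\}$ this divides by $n+1$. Doing that between two reciprocals multiplies by $n+1$. So we can multiply by $|C|$ and, using reciprocals, divide by it. This gives $mr$, and then $r+m=m(r/m+1)$. Each operation preserves the required polynomial bounds on the two entries. ∎

**Proof of Lemma 4.6.** Let $E=(n+1)^e$, with $e$ so large that $E>Pr$ on every graph. Since $n+1=|V\cup\{z\}|$, this is a monomial.

Starting from $r$, add $E$ and take the reciprocal. Then add the monomials of $P/E^2$ one at a time, and multiply by $E$. By Lemma 4.5, the ratio
$$r'=\frac{E}{E+r}+\frac PE$$
is exact. It satisfies
$$r'-1=\frac{E(P-r)+Pr}{E(E+r)}.$$
The numerator is at least $1$ if $r\le P$, and at most $-1$ otherwise. So there are an exact vector $x$ and an exponent $c$ such that $|x(z)-x(z')|\ge N^{-c}$, with $x(z)>x(z')$ exactly when $r\le P$.

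Let $f$ approximate $\alpha x$ with error $N^{-c-1}$. Let $H\ge N^{c+1}$ be a flag for all vertices. Use the scores
$$s(v,u)=H(v)f(u)-H_V(u),$$
where $H_V$ dominates the first term. The scores on $V$ are at most $-\Omega(N)$.

The scores at $z$ and $z'$ are non-negative and carry the *same* distorted coefficient. They therefore differ by $\Omega(N)$, in the direction of $x(z)-x(z')$. All but $o(1)$ of the weight goes to the larger one.

Apply (A) with these scores twice, with values $I_{\{z\}}$ and $I_{\{z'\}}$. One result is $\Omega(1)$ and the other is $o(1)$. Lemma 4.3 applies to their difference. ∎

**Proof of Lemma 4.7.** Put $j(v)=|\Gamma(v)\cap B|$ in $G^+$, so that $j(z)=|B|$. The case $k=1$ follows from Lemma 4.3. Assume that $R=\{v\in V:j(v)\ge k\}$ is selectable. It suffices to select
$$W=\{v\in V:j(v)=k\},$$
because the set for $k+1$ is $R\setminus W$.

In this proof, $C$ and $C'$ denote constants that depend on $D$ but not on $t$. Applying (S) to $I_B$ gives a feature $g=\alpha j$ with $\alpha\in[1/C,C]$. In particular, $j$ is exact.

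Steps 1 and 2 work under the *promise* that $R\ne\emptyset$ and $j^*:=\min_Rj\le t^2$. The proofs of Lemmas 4.3–4.6 apply unchanged to graphs satisfying a promise.

*Step 1: select $A=\{v\in R:j(v)=j^*\}$.* Apply (A) with value $I_{\{z\}}$ and scores
$$-t\,g(v)I_{\{z\}}(u)-H_V(u).$$
The weight on $z$ is $e^{-\lambda j(v)}/(1+e^{-\lambda j(v)}+o(1))$, where $\lambda\in[t/C,Ct]$ is the same for all $v$. Subtract $H_{\bar R}$ inside a ReLU. The resulting feature $y$ vanishes outside $R$, and on $R$ it satisfies
$$y(v)\in[1/C,C]\cdot e^{-\lambda j(v)}.$$

Next apply (A) with value $y$ and scores $-H(v)g(u)-H_{\bar R}(u)$. Here $H\ge N$ everywhere, and $H_{\bar R}$ dominates the first term. At least half of the weight lies on $A$. So the result $m$ satisfies $m(v)\in[1/C,C]\cdot e^{-\lambda j^*}$ at every vertex, after enlarging $C$.

The distorted form $ty-m$ is then

- at least $(t/C'-C')\,e^{-\lambda j^*}$ on $A$;
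- at most $(C'te^{-t/C}-1/C')\,e^{-\lambda j^*}$ outside $A$.

For large $t$, the first bracket is positive and the second is negative. By the promise, $e^{-\lambda j^*}\ge e^{-Ct^3}=\Omega(1)$. So Lemma 4.3 selects $A$.

*Step 2: test whether $j^*=k$.* Starting from the exact vector $j$, let $z$ average over $A$ and let $z'$ read $z$. The ratio is $j^*/|B|$. Since $B\ne\emptyset$ under the promise, Lemma 4.5 makes $j^*$ exact. Lemma 4.6 selects the condition $j^*\le k$. Its intersection with $A$ is $W$.

*Step 3: remove the promise.* Let $I$ be the feature $I_W$ produced by this program. Whether or not the promise holds, it has the form $\mathrm{ReLU}(1-H)$ with $H\ge0$. So $0\le I\le D^2$ on every graph. Set
$$I'=\mathrm{ReLU}\big(I-\mathrm{ReLU}(g-t)-H_{\bar R}\big).$$
For large $t$, there are three cases.

- If $v\in W$, the promise holds and both subtracted terms vanish. So $I'(v)\ge1/C$.
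- If $v\in R\setminus W$ and $j(v)\le t^2$, the promise holds and $I(v)=0$. So $I'(v)=0$.
- If $v\notin R$ or $j(v)>t^2$, one subtracted term exceeds $I(v)$ under every $D$-distortion. So $I'(v)=0$.

Lemma 4.3, applied to $tI'-1$, selects $W$ on all graphs. ∎

**Proof of Theorem 4.8.** By Lemmas 4.3 and 4.7, the set of vertices of $V$ satisfying a formula $\varphi$ is selectable. Adding $z$ to it shows that $\#\varphi+1$ is a size.

Rewrite each polynomial $\Pi$ of $Q$ in these sizes as $P-P'$, where $P$ and $P'$ have non-negative integer coefficients. Then $\Pi>0$ holds exactly when $1+P'\le P$. The ratio $1+P'$ is exact by Lemma 4.5, so this condition is selectable by Lemma 4.6.

By Boolean closure, the condition $Q(G)=0$ has a flag $H$. Use the final readout
$$\mathrm{ReLU}\Big(1-\sum_vH(v)\Big).$$
Under distortion, it returns $0$ if $Q(G)=0$. If $Q(G)=1$, it returns a positive constant independent of $G$.

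To turn the program into a network, let the initial MLP copy the labels. Give each instruction its own layer and a fresh coordinate.

- Instruction (R) uses one hidden neuron of FF.
- Instruction (S) uses one hidden neuron of $U$, which suffices because features are non-negative.
- Instruction (A) uses one head, with one query and key coordinate for each term of the score.

Pin all other weights to zero. If there are $L$ layers, a $\Lambda$-perturbation of this network performs a $D$-distortion of the program with $D=3^L\Lambda^2\sqrt{d_h}$. This bound also absorbs the skip connections and the scaling of scores. The program does not depend on $D$, $t$ or $M$.

For part 1, choose $t$ large enough for this $D$. Then choose $M\ge N_0$, so that $N=Mn\ge N_0$ on every graph.

For part 2, Lemma 4.7 is not needed, so $t$ does not occur. Take $M=1$. Every weight vector with the same sign pattern is a $\Lambda$-perturbation of this network for some $\Lambda$. It is therefore correct whenever $n\ge N_0$. ∎

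**Proof of Corollary 4.10.** There are finitely many zero patterns. For each of them, Theorem 4.2 shows that the correct weights form a null set. This proves part 1.

For part 2, take the dimensions from Theorem 4.8. Let $\Theta_n$ be the set of weights that are correct on all graphs with at most $n$ vertices. These sets decrease to the set $\Theta$ of weights that are correct on all graphs. By Theorem 4.8, $\Pr[\Theta]>0$. Hence
$$\Pr[\Theta\mid\Theta_n]=\Pr[\Theta]/\Pr[\Theta_n]\to1.\qquad∎$$
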